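\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\bf Gluing ergodic measures of sparse dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider ordinary differential equations with a prescribed sparsity graph, a cover of the states by subsystems, and a compact positively invariant state space that factors along the cover. We ask when ergodic measures of the subsystems that agree on overlaps are the marginals of an ergodic measure of the whole system. We prove that this holds for all vector fields if and only if the cover is acyclic after deletion of the states that lie on no feedback loop. We also give a weaker combinatorial condition that is necessary and sufficient for it to hold for $C^r$-generic inward pointing vector fields on a cube. For general invariant measures the whole cover has to be acyclic, a hypothesis that is missing from a gluing theorem of Schlosser and Korda. Our results determine how far that hypothesis can be relaxed for ergodic measures.
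\end{abstract}

\noindent\textbf{keywords:} Perron-Frobenius operator, dynamical system, sparsity, ergodic measure, marginal problem, generic vector field

\section{Introduction}

States of a system $\dot x=f(x)$ that evolve without input from the other states form a subsystem, and invariant measures project to invariant measures of subsystems. Schlosser and Korda studied the converse. Their result \cite[Theorem 1]{SK} asserts that invariant probability measures of subsystems $I_1,\ldots,I_N$ are the marginals of one invariant measure, provided that they agree on overlaps and that the compact state space factors. (We refer throughout to the version of December 2021.)

Their proof glues the measures one at a time and then applies the Markov-Kakutani theorem. The first step needs the family $I_1,\ldots,I_N$ to be acyclic, and without this the assertion is false. Take $f=0$ on $[0,1]^3$ and give each of the three pairs of coordinates the measure
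\begin{equation}\label{eq:triangle}
\tfrac12\delta_{(0,1)}+\tfrac12\delta_{(1,0)} .
\end{equation}
These measures agree on overlaps, but three bits cannot be pairwise different.

With acyclicity added, the theorem is a dynamical form of Vorob'ev's extension theorem \cite{Vor}, and it is the best general result that we know. The hypothesis is restrictive. A network can be covered by subsystems of bounded dimension while every acyclic cover has a member of arbitrarily large dimension (Example \ref{ex:pairs}).

We show that ergodic measures can be glued on many more covers, and we determine which ones. Fix the sparsity graph and the cover.
\begin{enumerate}
\item Compatible ergodic measures can be glued for \emph{every} Lipschitz vector field, on every compact positively invariant set that factors, if and only if the cover restricted to the states on feedback loops is acyclic.
\item They can be glued for \emph{generic} inward pointing $C^r$ vector fields on a cube, $1\le r\le\infty$, if and only if certain subfamilies of this restricted cover are acyclic. There is one subfamily for each cluster of wild loops (Definitions \ref{def:loops} and \ref{def:conditions}). The generic hypothesis is explicit: planar oscillators that are driven by no other loop must not be in resonance.
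\end{enumerate}
Both criteria can be checked in polynomial time. Sufficiency is Theorem \ref{thm:suff} and necessity is Theorem \ref{thm:nec}. Most of the work goes into necessity in the generic case. There we construct robust horseshoes within an arbitrary sparsity pattern and use them to store Koopman eigenfunctions with contradictory phase relations.

The combinatorics of acyclic families is due to Vorob'ev \cite{Vor} and to Beeri, Fagin, Maier and Yannakakis \cite{BFMY}. Ma \cite{Ma} recently gave sharp extension criteria on cyclic covers for finite-alphabet processes whose local laws split into small independent blocks. In our setting independence is not assumed; where it occurs, the dynamics forces it. Generic properties of vector fields with a fixed graph were studied by Joly \cite{Joly} in connection with observability. Our phase obstruction is of the same type as the all-versus-nothing arguments in \cite{AvN}. The deepest tool that we import is the embedding theorem of Quas and Soo \cite{QS}. Other borrowed ideas are credited where they are used.

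\section{Notations}

We write $[n]=\{1,\ldots,n\}$. For $I\subset[n]$, the projection onto $\R^I$ is $\Pi_I$, and $x_I=\Pi_I(x)$, $f_I=\Pi_I\circ f$. The marginal $(\Pi_I)_\#\mu$ is abbreviated $\mu|_I$. All measures are Borel probability measures. The standard basis vectors are $e_i$, and $\one=\sum_ie_i$. The norm $|\cdot|$ is the maximum norm, and $\|g\|_{C^1}$ is the larger of $\sup|g|$ and the supremum of the induced norm of $Dg$. A property is generic if it holds on a residual set. Real numbers are called independent if they are linearly independent over $\Q$.

\section{Setting and preliminary definitions}

\paragraph{Sparsity graph}
Fix a directed graph $G$ on $[n]$ without self-edges. A Lipschitz vector field $f:\R^n\to\R^n$ is \emph{admissible} if each $f_i$ depends only on $x_i$ and on those $x_j$ with $j\to i$. Write $j\preceq i$ if $j=i$ or there is a path from $j$ to $i$. A set $I$ is \emph{closed} if $j\preceq i\in I$ implies $j\in I$. A closed set induces a subsystem in the sense of \cite{SK}: $f_I$ is a vector field on $\R^I$, and its flow satisfies $\varphi^I_t\circ\Pi_I=\Pi_I\circ\varphi_t$.

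The strongly connected components of $G$ are called \emph{blocks}. Closed sets are unions of blocks. For a block $B$, let $\bar B$ be the smallest closed set containing $B$, and let $B^-=\bar B\setminus B$, which is also closed.

\begin{definition}\label{def:loops}
A \emph{loop} is a block with at least two nodes. A loop $B$ is \emph{primary} if $B^-$ contains no loop. A \emph{clock} is a primary loop with exactly two nodes. All other loops are \emph{wild}.
\end{definition}

Let $L$, $R$ and $W$ be the unions of the loops, the clocks and the wild loops, respectively. Let $S$ be the closed set of nodes $i$ for which no $j\in L$ satisfies $j\preceq i$.

\paragraph{Covers}
Fix a \emph{cover}, that is, closed sets $I_1,\ldots,I_N$ with union $[n]$. A finite family of sets is \emph{acyclic} if it has an ordering $J_1,J_2,\ldots$ such that, for each $k\ge2$, the set $J_k\cap(J_1\cup\dots\cup J_{k-1})$ lies in some $J_l$ with $l<k$.

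\begin{definition}\label{def:conditions}
Join two wild loops if they lie in a common $I_k$. The union of the loops in a connected component of the resulting graph is a \emph{cluster}. We consider three conditions.
\begin{itemize}
\item[(C1)] The family $(I_k)_k$ is acyclic.
\item[(C2)] The family $(I_k\cap L)_k$ is acyclic.
\item[(C3)] For every cluster $C$, the family $(I_k\cap L)_{k:\,I_k\cap C\ne\emptyset}$ is acyclic.
\end{itemize}
\end{definition}

Acyclicity can be tested in linear time \cite{TY}, so each condition can be tested in polynomial time.

\begin{lemma}[\cite{BFMY}]\label{lem:core}
If a family is not acyclic, there is a set $U$ of $m\ge3$ elements, which we label $1,\ldots,m$, with the following property. The maximal intersections of $U$ with members of the family are $F_1,\ldots,F_m$, where either $F_j=\{j,j+1\}$ modulo $m$ for all $j$ (cycle case), or $F_j=U\setminus\{j\}$ for all $j$ (simplex case).
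\end{lemma}

\begin{proof}
Join two elements if they lie in a common member. By \cite[Theorem 3.4]{BFMY}, the family is acyclic if and only if this graph is chordal and every clique lies in a member. Take for $U$ a chordless cycle of length at least four, or a minimal clique that lies in no member.
\end{proof}

Any two elements of $U$ are separated by some $F_j$. For a family of unions of blocks, the blocks $B_u\ni u$, $u\in U$, are therefore distinct.

\begin{example}\label{ex:pairs}\rm
Take $m\ge3$ source blocks $B_1,\ldots,B_m$. For each pair $u<v$ add a block $B_{uv}$, of any size, that receives edges from $B_u$ and $B_v$. Consider the cover by the sets $B_u\cup B_v\cup B_{uv}$. It violates (C1). In fact, by the clique criterion above, every acyclic cover of this graph has a member containing all sources. If all sources are single nodes, then (C2) holds. If all sources are loops, then (C2) fails, and (C3) holds if and only if at most one source has more than two nodes.
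\end{example}

\paragraph{Invariant measures}
Let $X\subset\R^n$ be non-empty, compact and positively invariant. As in \cite{SK}, we assume throughout that $X$ \emph{factors}:
\[
X=\{x\in\R^n: x_{I_k}\in\Pi_{I_k}(X)\text{ for all }k\}.
\]
A measure on $\R^I$ is \emph{invariant} if it is fixed by the Perron-Frobenius operators $P^I_t=(\varphi_t^I)_\#$. It is \emph{ergodic} if it is an extreme point of the set of invariant measures. Marginals of ergodic measures on closed sets are ergodic. Measures $\mu_k$ on coordinate sets $J_k$ are \emph{compatible} if $\mu_k|_{J_k\cap J_l}=\mu_l|_{J_k\cap J_l}$ for all $k,l$. An \emph{extension} of them is a measure with marginals $\mu_k$.

\begin{definition}
The pair $(f,X)$ has the \emph{gluing property} if every compatible family of invariant measures $\mu_k$ on $\Pi_{I_k}(X)$ has an invariant extension on $X$. It has the \emph{ergodic gluing property} if every compatible family of ergodic measures $\mu_k$ on $\Pi_{I_k}(X)$ has an ergodic extension on $X$.
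\end{definition}

\begin{definition}
A \emph{frequency} of a clock $B$ is the reciprocal of the minimal period of a non-constant periodic solution of $f_{\bar B}$ in $\Pi_{\bar B}(X)$. The pair $(f,X)$ is \emph{non-resonant} if any frequencies taken from distinct clocks, one from each, are independent.
\end{definition}

For generic statements we take $X=Q:=[-1,1]^n$. For $1\le r\le\infty$, let $\F^r$ be the set of admissible $C^r$ vector fields on $Q$ with $x_if_i(x)<0$ whenever $|x_i|=1$. With the $C^r$ topology this is a Baire space. We extend its elements to $\R^n$ by composing with the coordinatewise projection onto $Q$. The cube is positively invariant and factors.

\section{Gluing properties induced by the sparsity graph}

\subsection{Construction of ergodic measures from ergodic measures of subsystems}

Let $(\mu_k)$ be a compatible family of invariant measures on the sets $\Pi_{I_k}(X)$. Each $\bar B$ lies in some $I_k$, and $\mu_{\bar B}:=\mu_k|_{\bar B}$ does not depend on the choice of $k$. In Lemmas \ref{lem:average} and \ref{lem:reduce}, $\mathcal K\subset[N]$ is non-empty and $J=\bigcup_{k\in\mathcal K}I_k$.

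The first lemma combines the fixed point argument of \cite{SK} with the usual extremality argument for joinings \cite{dlR}.

\begin{lemma}\label{lem:average}
If $(\mu_k)_{k\in\mathcal K}$ has an extension on $\R^J$, it has an invariant one. This can be chosen ergodic if the $\mu_k$ are ergodic. For $\mathcal K=[N]$, every extension is supported in $X$.
\end{lemma}

\begin{proof}
Every extension is supported in the compact set $\{x\in\R^J:x_{I_k}\in\Pi_{I_k}(X)\text{ for }k\in\mathcal K\}$, which is $X$ if $\mathcal K=[N]$. The extensions form a convex weak-$*$ compact set that is preserved by the commuting operators $P_t^J$. By the Markov-Kakutani theorem the compact convex set of invariant extensions is non-empty. Let $\nu$ be one of its extreme points. Suppose that the $\mu_k$ are ergodic and $\nu=(\nu'+\nu'')/2$ with $\nu',\nu''$ invariant. Then $\nu'$ and $\nu''$ have marginals $\mu_k$, so both equal $\nu$.
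\end{proof}

The next lemma is a standard consequence of order preservation, compare \cite[Section 1.8]{Arn}.

\begin{lemma}\label{lem:scalar}
Let $B=\{i\}$ be a block and $\nu$ an ergodic measure of $f_{\bar B}$. There is a Borel function $g_i$ with $x_i=g_i(x_{B^-})$ for $\nu$-almost every $x$. Consequently, ergodic measures on closed subsets of $S$ are point masses at equilibria.
\end{lemma}

\begin{proof}
Let $\nu_a$ be the conditional law of $x_i$ given $x_{B^-}=a$, and put $F(a,s)=\nu_a((-\infty,s])$. The flow has the form $(a,s)\mapsto(\varphi_t^{B^-}(a),\phi_{t,a}(s))$. Here $\varphi^{B^-}_t$ is a homeomorphism, and $\phi_{t,a}$ is an increasing homeomorphism of $\R$. By invariance and uniqueness of disintegration, $\phi_{t,a}$ maps $\nu_a$ to the conditional law over $\varphi^{B^-}_t(a)$, for almost every $a$. So for each $t$ we have $F\circ\varphi^{\bar B}_t=F$ almost everywhere, and $F$ is almost everywhere constant.

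If $\nu_a$ is not a point mass, choose $s_0$ with $0<F(a,s_0)<1$. Then $F(a,s)\le F(a,s_0)$ for $s\le s_0$, and $F(a,s)>F(a,s_0)$ for $\nu_a$-almost every $s>s_0$. Both ranges have positive mass. Hence almost every $\nu_a$ is a point mass. The last claim follows by induction along $\preceq$.
\end{proof}

\begin{lemma}\label{lem:reduce}
If the $\mu_k$ are ergodic and $(\mu_k|_{I_k\cap L})_{k\in\mathcal K}$ has an extension, then $(\mu_k)_{k\in\mathcal K}$ has an ergodic extension on $\R^J$.
\end{lemma}

\begin{proof}
For each block $B=\{i\}$, take $g_i$ from Lemma \ref{lem:scalar} applied to $\mu_{\bar B}$. Define $\Gamma:\R^{J\cap L}\to\R^J$ recursively along $\preceq$ by $\Gamma_i(y)=y_i$ for $i\in L$ and $\Gamma_i(y)=g_i(\Gamma_{\{i\}^-}(y))$ for $i\notin L$. Since $I_k$ is closed, $\Gamma_{I_k}$ depends only on $y_{I_k\cap L}$, and $x=\Gamma_{I_k}(x_{I_k\cap L})$ for $\mu_k$-almost every $x$. So $\Gamma$ pushes the given extension to an extension of $(\mu_k)_{k\in\mathcal K}$. Apply Lemma \ref{lem:average}.
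\end{proof}

Part 1 of the following theorem is what the proof in \cite{SK} establishes. We include it for comparison.

\begin{theorem}\label{thm:suff}
Let $f$ be admissible, and let $X$ be compact, positively invariant and factor with respect to the cover.
\begin{enumerate}
\item If (C1) holds, then $(f,X)$ has the gluing property.
\item If (C2) holds, then $(f,X)$ has the ergodic gluing property.
\item If (C3) holds and $(f,X)$ is non-resonant, then $(f,X)$ has the ergodic gluing property.
\end{enumerate}
\end{theorem}

\begin{proof}
Compatible measures on an acyclic family $J_1,J_2,\ldots$ have an extension: successively draw the new coordinates in $J_k$ from their conditional law given those in $J_k\cap(J_1\cup\dots\cup J_{k-1})$. Parts 1 and 2 now follow from Lemmas \ref{lem:average} and \ref{lem:reduce}.

For part 3, let the $\mu_k$ be ergodic and compatible, and let $B$ be a clock. As $B^-\subset S$, the marginal of $\mu_{\bar B}$ on $B^-$ is a point mass at an equilibrium. Hence $\mu_B:=\mu_{\bar B}|_B$ is ergodic for an autonomous planar system. Almost every point is recurrent, and by Poincar\'e-Bendixson theory a recurrent point of a planar flow is stationary or periodic. By the ergodic theorem, $\mu_B$ is carried by one equilibrium or one periodic orbit.

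Let $I$ be closed, and let $\nu$ be an invariant measure on $\R^I$ with $\nu|_{\bar B}=\mu_{\bar B}$ for all clocks $B\subset I$. Its marginal on the union of these sets $\bar B$ is carried by a product of points and periodic orbits. The flow on this product is a linear torus flow with independent frequencies, so it is uniquely ergodic. Therefore
\begin{equation}\label{eq:product}
\nu|_{I\cap R}=\bigotimes_{\text{clocks }B\subset I}\mu_B .
\end{equation}

For a cluster $C$, let $J_C$ be the union of the $I_k$ that meet $C$. Each $I_k$ meets at most one cluster, so $J_C\cap W=C$. By (C3) and Lemma \ref{lem:reduce}, the corresponding $\mu_k$ have an invariant extension $\nu_C$ on $\R^{J_C}$. Define a measure on $\R^L$ as follows. Draw $x_R$ from $\bigotimes_B\mu_B$. Then, independently for each $C$, draw $x_C$ from its conditional law under $\nu_C$ given $x_{J_C\cap R}$.

By (\ref{eq:product}) for $\nu_C$, this measure agrees with $\nu_C$ on the coordinates $J_C\cap L$. So it agrees with $\mu_k$ on $I_k\cap L$ whenever $I_k$ meets $W$. If $I_k$ does not meet $W$, the same follows from (\ref{eq:product}) for $\mu_k$. Lemma \ref{lem:reduce} with $\mathcal K=[N]$ completes the proof.
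\end{proof}

\begin{remark}\rm
Continuous time matters here. For the map $x\mapsto1-x$ in each coordinate of $[0,1]^3$, the measures (\ref{eq:triangle}) are ergodic and have no extension, although there are no loops.
\end{remark}

\begin{proposition}\label{prop:generic}
The pair $(f,Q)$ is non-resonant for generic $f\in\F^r$.
\end{proposition}

\begin{proof}
Let $c\neq0$ be an integer vector indexed by the clocks, and let $M$ be a positive integer. Consider the set of $f$ with the following property: for each $B$ with $c_B\ne0$, the system $f_{\bar B}$ has a periodic solution in the cube, of diameter at least $1/M$ and with a period $p_B\in[1/M,M]$, and $\sum c_B/p_B=0$. This set is closed by compactness. The union of these countably many sets is the set of resonant fields. It thus suffices to show that non-resonant fields are dense.

By Sard's theorem, we can add an arbitrarily small constant to $f_S$ so that, for every clock $B$ with $B^-\ne\emptyset$, zero is a regular value of $f_{B^-}$. Then $f_{B^-}$ has finitely many zeros $a$ in the cube. By Lemma \ref{lem:scalar}, every periodic solution of $f_{\bar B}$ lies over one of them. So each clock gives rise to finitely many planar fields $f_B(a,\cdot)$, and to a single one if $B^-=\emptyset$.

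By the Kupka-Smale theorem \cite{PdM}, a generic planar field has only hyperbolic periodic orbits, and hence at most countably many. We can therefore add an arbitrarily small field $g(x_B)$ to $f_B$ so that all the $f_B(a,\cdot)+g$ have this property. This is admissible because a clock contains both edges between its nodes. Now each clock has at most countably many frequencies.

Finally multiply each $f_B$ by a constant $\eta_B$ close to $1$. This multiplies the frequencies of $B$ by $\eta_B$ and does not affect the other clocks. Outside a countable union of hyperplanes, the vector $(\eta_B)$ gives a non-resonant field.
\end{proof}

\subsection{Phase obstructions on tori}\label{sec:tori}

We now prepare the converse of Theorem \ref{thm:suff}. For a finitely generated subgroup $E\subset\R$, let $\widehat E=\mathrm{Hom}(E,\R/\Z)$. This torus carries the flow $(\theta+t)(a)=\theta(a)+ta$. The flow is uniquely ergodic, and its Koopman eigenvalues are $2\pi iE$.

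Assign a finite-dimensional $\Q$-subspace $V_B\subset\R$ to each block. For a union of blocks $J$, put
\[
\Lambda_J=\Big\{(a_B)\in\bigoplus_{B\subset J}V_B:\ \sum_Ba_B=0\text{ in }\R\Big\}\subset\Lambda_{[n]}.
\]

\begin{definition}
The assignment $(V_B)$ is \emph{frustrated} if there are a function $\ell:\bigcup_k\Lambda_{I_k}\to\Q$ that is linear on each $\Lambda_{I_k}$, and finitely many $a^j\in\bigcup_k\Lambda_{I_k}$, such that $\sum_ja^j=0$ and $\sum_j\ell(a^j)\ne0$.
\end{definition}

\begin{lemma}\label{lem:torus}
Let $(V_B)$ be frustrated, let $E_B$ be any finitely generated groups with $\Q E_B=V_B$, and put $\Omega_J=\prod_{B\subset J}\widehat E_B$. Then there are compatible ergodic measures $\lambda_k$ on $\Omega_{I_k}$ that have no extension.
\end{lemma}

\begin{proof}
After rescaling the $a^j$ and $\ell$, we have $a^j\in\bigoplus E_B$ and $\sum\ell(a^j)=1/2$. For a union of blocks $J$ contained in some $I_k$, let
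\[
Y_J=\Big\{\theta\in\Omega_J:\ \sum_B\theta_B(a_B)=\ell(a)\bmod1\ \text{ for all }a\in\Lambda_J\cap\bigoplus E_B\Big\}.
\]
Characters of subgroups extend, so $Y_J$ is a coset of the annihilator of $\Lambda_J\cap\bigoplus E_B$. This annihilator is the closure of the orbit of $0$. Thus $Y_J$ carries exactly one invariant measure $\lambda_J$, which is ergodic. For $J'\subset J$ the set $Y_J$ projects into $Y_{J'}$, so the $\lambda_k:=\lambda_{I_k}$ are compatible. A point $\theta\in\Omega_{[n]}$ projecting into every $Y_{I_k}$ would give $0=\theta(\sum a^j)=1/2\bmod1$. So there is no extension.
\end{proof}

Frustration will come from the following linear algebra. Given $U$ and $F_1,\ldots,F_m$ as in Lemma \ref{lem:core}, define $Z\subset\Q^U$ by
\[
Z=\Big\{z:\sum_uz_u=0\Big\}\ \text{(cycle case)},\qquad
Z=\{(\alpha+\alpha' u)_{u\in U}:\alpha,\alpha'\in\Q\}\ \text{(simplex case)}.
\]
In both cases the vectors of $Z$ supported in $F_j$ form a line, spanned by a vector $z^j$ with support exactly $F_j$. In particular, these lines are distinct and $Z$ contains no $e_u$. Since $\dim Z<m$, there is a non-trivial relation $\sum_j\kappa_jz^j=0$. Renumber the $F_j$ so that $\kappa_1\neq0$. Put $\ell_0(\kappa z^1)=\kappa$, and $\ell_0=0$ on $Z\setminus\Q z^1$. Then $\ell_0$ is linear on each line $\Q z^j$, and
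\begin{equation}\label{eq:relation}
\sum_j\kappa_jz^j=0,\qquad\sum_j\ell_0(\kappa_jz^j)=\kappa_1\ne0.
\end{equation}

\subsection{Horseshoes with a prescribed sparsity graph}

Fix a smooth compactly supported function $q:\R\to\R$ with $q(u)=4(u-s)$ for $|u-s|\le1/2$, $s=\pm1$. Define model maps $h_d:\R^d\to\R^d$ by
\[
h_1=0,\qquad h_d(y)=(q(y_1),0,\ldots,0)\quad\text{for }d\ge2.
\]
The next lemma is the contraction argument familiar from the anti-integrable limit \cite{AA}.

\begin{lemma}\label{lem:shadow}
Let $g_j:[-2,2]^d\to\R^d$, $j\in\Z$, satisfy $\|g_j-h_d\|_{C^1}\le1/4$.
\begin{enumerate}
\item If $d=1$, there is exactly one sequence $y^j\in[-1,1]$ with $y^{j+1}=g_j(y^j)$.
\item If $d\ge2$, then for each $s\in\{\pm1\}^\Z$ there is exactly one sequence with $y^{j+1}=g_j(y^j)$ and $y^j\in[s_j-\frac12,s_j+\frac12]\times[-1,1]^{d-1}$. Changing $s$ at indices $|j|\ge m$ moves $y^0$ by at most $3(5/16)^m$.
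\end{enumerate}
The sequences are Borel functions of the data.
\end{lemma}

\begin{proof}
Let $w_j=g_j-h_d$. In part 2 the required sequences are the fixed points of
\[
\tilde y^j_1=s_j+\tfrac14\big(y_1^{j+1}-w_{j,1}(y^j)\big),\qquad\tilde y^j_l=w_{j-1,l}(y^{j-1})\quad(l\ge2).
\]
This map preserves the product of the boxes, because $\frac14(\frac32+\frac14)<\frac12$. It contracts the supremum distance by the factor $5/16$. The entry $\tilde y^j$ involves only $s_j$ and $y^{j-1},y^j,y^{j+1}$, so applying the contraction estimate $m$ times gives the stated bound. In part 1 use $\tilde y^j=g_{j-1}(y^{j-1})$. Measurability follows from Picard iteration.
\end{proof}

Let $D$ be a union of blocks that contains a loop $B_0$ from which all of $D$ can be reached within $D$. In the next lemma, admissibility and $\preceq$ refer to the graph induced on $D$. Fix $o\in B_0$, and write $D'=D\setminus\{o\}$ and $B'=B\setminus\{o\}$. We identify $\R^{D'}$ with the hyperplane $x_o=0$. Let $h:\R^{D'}\to\R^{D'}$ act as $h_{|B'|}$ on each factor $\R^{B'}$.

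\begin{lemma}\label{lem:return}
\begin{enumerate}
\item There is a smooth admissible inward pointing field $b$ on $[-1,1]^D$ with a periodic orbit of minimal period $1$.
\item There are a smooth admissible inward pointing field $f^D$ on $[-1,1]^D$, a section $\Sigma=\{x\in\R^{B_0}:x_o=0,\ |x|<\delta\}$ and $\varepsilon\in(0,\delta/2)$ with the following property. For $y\in[-2,2]^{D'}$, the $B_0$-component of the solution starting at $\varepsilon y$ first returns to the closure of $\Sigma$ at a time in $(\frac12,2)$, transversally and at a point of $\Sigma$. The state at that time is $\varepsilon h^D(y)$, where $\|h^D-h\|_{C^1}\le1/8$ on $[-2,2]^{D'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a periodic orbit.}
Choose distinct $\alpha_i\in(-\pi/2,\pi/2)$ for $i\in D$. Choose smooth $\chi_i:\R\to(-1,1)$ with $\chi_i'>0$ such that $\gamma_i(t)=\chi_i(\sin(2\pi t+\alpha_i))$ equals $t$ for $|t|\le4a$, where $a>0$ is small. For $i\ne j$, the map $(\gamma_j,\gamma_i)$ embeds $\R/\Z$ in the plane.

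Each node $i$ has a predecessor $j$ in $D$; fix one. By a partition of unity there is a smooth function $b_i(x_j,x_i)$ that equals $\dot\gamma_i$ along the curve $(\gamma_j,\gamma_i)$, equals $1$ near $\{(t,t):|t|\le3a\}$, and equals $-x_i$ outside a compact subset of $(-1,1)^2$. Then $\gamma$ is a periodic orbit of $b$, which proves part 1.

Choose $\delta$ so small that $\gamma_{B_0}$ meets the closure of $\Sigma$ only at integer times. Let $h^b$ be the return map of $b$, defined near $0\in\R^{D'}$.

\emph{Step 2: moves.}
Given an edge $j\to i$ and an increasing diffeomorphism $\psi$ of $\R$, the associated \emph{move} is the map of $\R^D$ that replaces $\tau_i$ by $\tau_j+\psi(\tau_i-\tau_j)$. Moves commute with translations along $\one$. They therefore act on $\R^D/\R\one$, which we identify with $\R^{D'}$ through $y_i=\tau_i-\tau_o$.

Let $\mathcal G$ be the group of matrices $M$ on $\R^{D'}$ such that $M_{ij}=0$ unless $j\preceq i$, and such that all diagonal blocks have positive determinant. It is a connected Lie group. We claim that every element of $\mathcal G$ is a composition of moves. The Lie algebra computation behind this is that of \cite[Proposition 13]{CBB}.

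The move with $\psi(u)=e^{-t}u$ is $\exp(tA_{ij})$, where $A_{ij}=e_i(e_j-e_i)^T$. For distinct $i,j,k$ we have $[A_{ij},A_{jk}]=A_{ik}-A_{ij}$. So the generated Lie algebra contains $A_{ij}$ for all $j\preceq i$ with $j\ne i$. On $\R^{D'}$, the matrix $A_{ij}$ acts as
\[
e_ie_j^T-e_ie_i^T\ \text{ if }i,j\ne o,\qquad -e_ie_i^T\ \text{ if }j=o,\qquad-\one e_j^T\ \text{ if }i=o .
\]
In the last case $j\in B_0$. Every node of $B_0$ precedes all of $D$, so these matrices span exactly the Lie algebra of $\mathcal G$. One-parameter subgroups whose generators generate the Lie algebra of a connected Lie group generate that group. This proves the claim.

The monodromy matrix $M$ of $\gamma$ fixes $\dot\gamma(0)=\one$ and has $M_{ij}=0$ unless $j\preceq i$. Its diagonal blocks have positive determinant by Liouville's formula. The map that it induces on $\R^D/\R\one$ is $Dh^b(0)$, and passing to the quotient does not change these determinants. Hence $Dh^b(0)\in\mathcal G$.

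\emph{Step 3: approximating $h$.}
Let $\mathcal H$ be the closure of the set of compositions of moves on $\R^{D'}$, under $C^1$ convergence on compact sets. It is closed under composition. By Step 2 it contains every block diagonal matrix whose blocks have non-negative determinant.

Suppose that $|B'|\ge2$. Let $i$ be the first node of $B'$ and $j\in B$ a predecessor of $i$. Put $\psi(u)=q(u)+\eta u$ with $\eta>\sup|q'|$. Conjugating the corresponding move by the shear $y_i\mapsto y_i-y_j$, where $y_o=0$, shows that $y_i\mapsto\psi(y_i)$ belongs to $\mathcal H$. So does the following composition on $\R^{B'}$, extended by the identity on the other blocks:
\[
y\mapsto(y_i,y_i,0,\ldots,0)\mapsto(\psi(y_i),y_i,0,\ldots,0)\mapsto(\psi(y_i)-\eta y_i,0,\ldots,0)=h_{|B'|}(y).
\]
Composing over the blocks gives $h\in\mathcal H$. As $Dh^b(0)^{-1}\in\mathcal G$, there is a finite composition of moves $\Phi$, acting on $\R^{D'}$ as $\bar\Phi$, such that
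\begin{equation}\label{eq:approx}
\|Dh^b(0)\bar\Phi-h\|_{C^1}\le1/16\quad\text{on }[-2,2]^{D'}.
\end{equation}

\emph{Step 4: realizing the moves.}
Only a compact set of arguments matters, so we may assume that each $\psi$ occurring in $\Phi$ is the identity outside a compact set. Assign to the moves, in their order, disjoint compact time intervals in $(a,2a)$. Interpolating convexly between the identity and $\psi$ exhibits $\psi$ as the transition map of a scalar equation $\dot u=c(t,u)$. Here $c$ is smooth, compactly supported, and zero for $t$ outside the assigned interval. If the move belongs to the edge $j\to i$, add to $b_i$ the term
\[
\varepsilon\,c\big(x_j,(x_i-x_j)/\varepsilon\big).
\]
Call the resulting field $f^D$. It is admissible, and it points inward for small $\varepsilon$.

The added terms are $O(\varepsilon)$. By Gronwall's inequality, the solution starting at $\varepsilon y$ stays $O(\varepsilon)$-close to $\gamma(t)$ for $0\le t\le2$. It therefore first returns at time $1+O(\varepsilon)$, transversally. Since each $(\gamma_j,\gamma_i)$ is an embedding, before its return the solution meets the support of an added term only at times close to the assigned interval. In particular, at most one term is active at a time.

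On $[0,3a]$ we have $b=\one$ along the solution. While the term for $j\to i$ is active, $\dot x_j=1$, and $u=(x_i-x_j)/\varepsilon$ solves $du/dx_j=c(x_j,u)$. Thus $x(3a)=3a\one+\varepsilon\Phi(y)$ exactly. This point lies on the $b$-orbit of $\varepsilon\bar\Phi(y)$, and the solution follows $b$ from there until its return. Hence
\[
h^D(y)=\varepsilon^{-1}h^b(\varepsilon\bar\Phi(y)).
\]
As $\varepsilon\to0$, this converges to $Dh^b(0)\bar\Phi$ in $C^1$. Part 2 follows from (\ref{eq:approx}).
\end{proof}

We also need to place torus flows inside a suspended horseshoe. An \emph{embedding} of a measure preserving system into a homeomorphism is a measurable map that is injective and equivariant on a set of full measure. We use two known results.
\begin{itemize}
\item Krieger \cite{Kri}: an ergodic automorphism of a standard probability space with entropy below $\log2$ has a generating partition into two sets, and so embeds in the full shift on two symbols. (For a finite cycle this is trivial.)
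\item Quas and Soo \cite[Theorem 2]{QS}: let $\phi$ be the suspension of an irreducible shift of finite type under a positive H\"older roof. Assume that there are no $\alpha>0$ and continuous $F$ with $|F|=1$ and $F\circ\phi_t=e^{2\pi i\alpha t}F$ for all $t$. Then every ergodic automorphism of a non-atomic standard probability space with entropy below the topological entropy of $\phi_1$ embeds in $\phi_1$.
\end{itemize}

\begin{lemma}\label{lem:suspension}
Let $\phi$ be the suspension of the shift $\sigma$ on $\{\pm1\}^\Z$ under a positive H\"older roof, and let $1/\beta$ be the roof value at the constant sequence $+^\infty$. Let $V\subset\R$ be a finite-dimensional $\Q$-subspace containing $\beta$. Then there is a finitely generated group $E$ with $\Q E=V$ such that the flow on $\widehat E$, with Haar measure, is isomorphic to $\phi$ with some invariant measure.
\end{lemma}

\begin{proof}
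If $\dim V=1$, use the periodic orbit of $+^\infty$. Let $\dim V\ge2$. We first find $T>0$ with $T\beta\in\Q$ such that every non-atomic ergodic automorphism of entropy zero embeds in $\phi_T$. If there is no eigenfunction $F$ as above, then $T=1/\beta$ works, by the theorem of Quas and Soo for the rescaled roof.

Otherwise all periods of $\phi$ lie in $\alpha^{-1}\Z$. Normalize $F(+^\infty)=1$. The words $(+)^m(-)(+)^{m+1}$ and $(+)^{m+1}(-)(+)^m$ generate the same periodic orbit. Let $T$ be its period, so that $T\beta\in\Q$. Let $Y$ be the set of concatenations of these two words with a cut at the origin. On $Y$, the map $\sigma'=\sigma^{2m+2}$ is a full shift on two symbols.

Let $\rho$ be the sum of the roof over $2m+2$ steps. By H\"older continuity, $\rho=T+o(1)$ uniformly on $Y$ as $m\to\infty$. Also $F=e^{2\pi i\alpha u}$ on $Y$, with $u$ continuous and uniformly $o(1)$. The function $\rho+u-u\circ\sigma'$ takes values in $\alpha^{-1}\Z$, so it equals $T$ for large $m$. Then $s\mapsto\phi_{-u(s)}(s)$ intertwines $\sigma'$ with $\phi_T$, and it is injective because $u$ is small. Krieger's theorem gives the required property of $T$.

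Complete $1/T$ to a basis $1/T,\omega_1,\ldots,\omega_d$ of $V$. Let $E^0$ be generated by $1/(2T),\omega_1,\ldots,\omega_d$. The annihilator $\Delta\subset\widehat{E^0}$ of $1/T$ is a global section with constant return time $T$. Its return map is the rotation by $(\frac12,T\omega_1,\ldots,T\omega_d)$ on $\{0,\frac12\}\times(\R/\Z)^d$. This is ergodic, non-atomic and of entropy zero, so it has an embedding $\iota$ in $\phi_T$.

The formula $\theta+t\mapsto\phi_t(\iota(\theta))$, $\theta\in\Delta$, defines a factor map of flows from $\widehat{E^0}$ onto an invariant measure of $\phi$. A factor of an ergodic group rotation is its quotient by a closed subgroup. So this factor is isomorphic to $\widehat E=\widehat{E^0}/E^\perp$ for some subgroup $E\subset E^0$.

Injectivity of $\iota$ gives $E^\perp\cap\Delta=\{0\}$, that is, $E+T^{-1}\Z=E^0$. In particular, $E$ contains an odd multiple of $1/(2T)$. Hence $1/T\in\Q E$, and $\Q E=V$.
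\end{proof}

\subsection{Necessity of the conditions}

Part 1 of the next theorem is Vorob'ev's obstruction \cite{Vor}, placed on equilibria. Parts 2 and 3 are the converses for ergodic measures.

\begin{theorem}\label{thm:nec}
Let $X=Q$ and $1\le r\le\infty$.
\begin{enumerate}
\item If (C1) fails, the gluing property fails on a non-empty open subset of $\F^r$.
\item If (C2) fails, the ergodic gluing property fails for some $f\in\F^\infty$.
\item If (C3) fails, the ergodic gluing property fails on a residual subset of a non-empty open subset of $\F^r$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each part, $U$ and $F_1,\ldots,F_m$ come from Lemma \ref{lem:core} applied to the family that is not acyclic. The objects $Z$, $z^j$, $\kappa_j$ and $\ell_0$ are those of Section \ref{sec:tori}.

\medskip\noindent\emph{Part 1.}
Define laws on $\{0,1\}^{F_j}$ as follows. In the cycle case the two bits are uniformly distributed, different on $F_1$ and equal on the other $F_j$. In the simplex case exactly one bit of $F_j$, chosen uniformly, equals $1$. These laws are compatible and have no extension. In the cycle case this is clear. In the simplex case the $m$ events $\{s_u=1\}$ would be disjoint, each of probability $1/(m-1)$. Taking marginals, and setting the bits outside $U$ to $0$, gives compatible laws on $\{0,1\}^{I_k}$ with no extension.

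Let $f$ be $C^1$-close to the field $(x_i(\frac14-x_i^2))_i$. For every closed $I$ and $s\in\{0,1\}^I$, the field $f_I$ has exactly one zero near $(s_i-\frac12)_{i\in I}$. By uniqueness these zeros are consistent under projection. Placing the laws on them gives compatible invariant measures with no extension.

\medskip\noindent\emph{Part 2.}
Embed $\Q^U/Z$ linearly in $\R$, and let $\omega_u\ne0$ be the image of $e_u$. Put $E_{B_u}=\Z\omega_u$, and $E_B=0$ for all other blocks. Then $\Lambda_{I_k}$ is identified with the set of vectors of $Z$ supported in $I_k\cap U$, which lies in one of the lines $\Q z^j$. By (\ref{eq:relation}), the assignment is frustrated.

On each loop $B_u$, take $|\omega_u|$ times the field $b$ of Lemma \ref{lem:return} with $D=B_u$. Put $f_i=-x_i$ for all other nodes. Each $\widehat E_B$ is conjugate to a periodic orbit or an equilibrium of its block. The measures of Lemma \ref{lem:torus} thus become compatible ergodic measures with no extension.

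\medskip\noindent\emph{Part 3, Step 1: the open set.}
Enumerate the primary loops, and assign each node outside $S$ to the first one from which it can be reached. This partitions $[n]\setminus S$ into unions of blocks $D$. Each $D$ contains exactly one primary loop $B_0$, and paths from $B_0$ to nodes of $D$ stay in $D$. So Lemma \ref{lem:return} applies to $D$. Note that a block $B\subset D$ is wild exactly when $|B'|\ge2$.

Let $f^0$ equal $f^D$ on each $D$, and $-x_i$ for $i\in S$. When we deal with a block $B\subset D$, the symbols $o,\varepsilon,\Sigma$ refer to $D$, and a \emph{tick} is a time at which $x_{B_0}\in\Sigma$.

Let $\mathcal U\subset\F^r$ be a small $C^1$-open neighbourhood of $f^0$. For $f\in\mathcal U$, the field $f_S$ has a unique zero $x^*$ in the cube, which depends continuously on $f$. Moreover:
\begin{itemize}
\item[(P)] Let $B\subset D$ be a block. Consider a solution of $f_{\bar B}$ in the cube with $x_o(0)=0$ and $|x_{\bar B\cap D}(0)|\le2\varepsilon$. Its next tick occurs at a time in $(\frac12,2)$. The value of $x_{B'}/\varepsilon$ at that tick, as a function of $x_{B'}(0)/\varepsilon\in[-2,2]^{B'}$ with the other initial values fixed, is within $1/4$ of $h_{|B'|}$ in $C^1$.
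\end{itemize}
For $f^0$ this holds with $1/8$ in place of $1/4$, because $\bar B\cap D$ induces a subsystem of $f^D$. It persists because the set of initial values is compact, and transversal return maps depend continuously, in $C^1$, on the vector field.

Let $B$ be primary and fix $x_{B^-}=x^*_{B^-}$. Apply Lemma \ref{lem:shadow} with all $g_j$ equal to the rescaled return map. For a clock we obtain a periodic orbit. For a wild loop we obtain an invariant copy of a suspension of the shift on $\{\pm1\}^\Z$. Its roof is H\"older, because the coding is H\"older and the return time is $C^1$. In this case we single out the periodic orbit of $+^\infty$.

Let $1/\beta_B(f)$ be the period of the distinguished orbit. The function $\beta_B$ is continuous on $\mathcal U$. Multiplying $f_B$ by a constant near $1$ multiplies $\beta_B$ by that constant and leaves the numbers of the other primary loops unchanged. So each non-trivial rational relation among the $\beta_B$ holds only on a closed nowhere dense set. Fix $f$ in the residual subset of $\mathcal U$ on which the $\beta_B$ are independent.

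\medskip\noindent\emph{Step 2: a frustrated assignment.}
Let $C$ be the cluster that violates (C3), so that $U\subset C\cup R$. For $u\in U\cap R$, put $\omega_u=\beta_{B_u}$. For $u\in U\cap C$, choose numbers $\omega_u$ that are independent jointly with all the $\beta_B$. Let $V_B$ be the sum of those of the following spaces that apply to $B$:
\begin{itemize}
\item $\{\sum_uz_u\omega_u:z\in Z\}$, if $B\subset C$;
\item $\Q\omega_u$, if $B=B_u$ with $u\in U$;
\item $\Q\beta_B$, if $B$ is primary and is not a clock that meets $U$.
\end{itemize}
The sum is direct, by independence and because $e_u\notin Z$. We have $V_B=0$ for single nodes, $V_B=\Q\beta_B$ for clocks, and $\beta_B\in V_B$ for all primary loops.

In an element of $\Lambda_J$, the components of the third kind vanish by independence. So $\Lambda_J$ is identified with the set of tuples
\[
\big((z_B)_{B\subset J\cap C},\,p\big),\qquad z_B\in Z,\quad p\in\Q^{J\cap U},\quad p+\sum_Bz_B=0 .
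\]
In particular $p\in Z$, and we put $\ell=\ell_0(p)$. If $I_k$ does not meet $C$, then $\Lambda_{I_k}=0$. If it meets $C$, then $p$ is supported in a fixed $F_j$ and so lies in $\Q z^j$. Thus $\ell$ is linear on each $\Lambda_{I_k}$.

For each $j$, choose an $I_k$ that meets $C$ and has $I_k\cap U=F_j$, and choose a block $B\subset I_k\cap C$. Let $a^j\in\Lambda_{I_k}$ have $p=\kappa_jz^j$, $z_B=-p$, and all other entries zero. By (\ref{eq:relation}), $\sum\ell(a^j)\ne0$, and the element $-\sum a^j$ has $p=0$ and hence $\sum_Bz_B=0$.

Since $C$ is connected, this element is a sum of elements whose only non-zero entries are $z_{B_1}=-z_{B_2}$, for two blocks $B_1,B_2\subset C$ in a common $I_k$. On these elements $\ell$ vanishes. Adding them to the list of the $a^j$ shows that $(V_B)$ is frustrated.

\medskip\noindent\emph{Step 3: transfer to the system $f$.}
Choose finitely generated groups $E_B$ that span the $V_B$. For clocks take $E_B=\Z\beta_B$. For primary wild loops take the group given by Lemma \ref{lem:suspension}. For the other blocks the choice is arbitrary. Let $\lambda_k$ be the measures of Lemma \ref{lem:torus}, with marginals $\lambda_{\bar B}$. The marginal on each $\widehat E_B$ is Haar measure.

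By induction along $\preceq$ we construct Borel maps $\Xi_B:\Omega_{\bar B}\to[-1,1]^B$. Write $\Xi_I=(\Xi_B)_{B\subset I}$ for closed $I$. On an invariant set of full $\lambda_{\bar B}$-measure we require the following.
\begin{itemize}
\item[(i)] The curve $t\mapsto\Xi_{\bar B}(\theta+t)$, $t\in\R$, is a solution of $f_{\bar B}$.
\item[(ii)] If $B\subset D$, its ticks form a two-sided sequence $\dots<t_0\le0<t_1<\cdots$ with gaps in $(\frac12,2)$, and $|x_B|\le2\varepsilon$ at each tick.
\item[(iii)] There is a Borel map $\Theta_B$ with $\Theta_B(\Xi_{\bar B}(\theta))=\theta_B$.
\end{itemize}
For $B\subset S$, put $\Xi_B=x^*_B$. For a clock, use the parametrization of its periodic orbit. For a primary wild loop, use the isomorphism of Lemma \ref{lem:suspension}. After a change on a null set it is equivariant for all times on an invariant set of full measure \cite[Appendix B]{Zim}.

Now let $B\subset D$ be different from $B_0$. By induction, $v(t)=\Xi_{B^-}(\theta+t)$ is a solution with ticks $t_j$, and $|v_{B^-\cap D}(t_j)|\le2\varepsilon$. Let $g_j$ be the transition map of
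\begin{equation}\label{eq:driven}
\dot x_B=f_B(v(t),x_B)
\end{equation}
from $t_j$ to $t_{j+1}$, written in the variable $x_B/\varepsilon$. By (P), Lemma \ref{lem:shadow} applies to these maps.

If $B$ is wild, we also need a sequence of signs. The set $\{\theta:t_0=0\}$ is a Borel cross-section of the ergodic torus flow $(\Omega_{\bar B},\lambda_{\bar B})$. Its return map is ergodic, and has entropy zero by Abramov's formula. By Krieger's theorem there is a Borel function $\zeta$ on the section, with values $\pm1$, such that the signs $s_j=\zeta(\theta+t_j)$ determine $\theta+t_0$ almost surely. We use these signs.

Whether $B$ is wild or a single node, let $(y^j)$ be the sequence given by Lemma \ref{lem:shadow}. Let $\Xi_B(\theta)$ be the value at time $0$ of the solution of (\ref{eq:driven}) with $x_B(t_j)=\varepsilon y^j$ for all $j$. Uniqueness in Lemma \ref{lem:shadow} gives (i), and (ii) is clear. For a single node, $\widehat E_B$ is a point and (iii) is trivial. For a wild loop, $\Xi_{\bar B}(\theta)$ determines the whole solution. It therefore determines the ticks and the signs, hence $\theta+t_0$, and hence $\theta$. This gives (iii) and completes the induction.

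The measures $\mu_k=(\Xi_{I_k})_\#\lambda_k$ are ergodic by (i). They are compatible because $I_k\cap I_l$ is closed and the $\lambda_k$ are compatible. If they had an extension, then by (iii) its image under $x\mapsto(\Theta_B(x_{\bar B}))_B$ would be an extension of the $\lambda_k$. This contradicts Lemma \ref{lem:torus}.
\end{proof}

\begin{corollary}\label{cor:main}
For every directed graph, every cover by closed sets and every $1\le r\le\infty$:
\begin{enumerate}
\item The ergodic gluing property holds for all admissible $f$ and all compact positively invariant $X$ that factor if and only if (C2) holds.
\item The ergodic gluing property holds on $Q$ for generic $f\in\F^r$ if and only if (C3) holds.
\end{enumerate}
For the gluing property, both statements hold with (C1) in place of (C2) and (C3).
\end{corollary}

\begin{proof}
Combine Theorems \ref{thm:suff} and \ref{thm:nec} with Proposition \ref{prop:generic}. In a Baire space, a residual set meets every residual subset of a non-empty open set.
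\end{proof}

\section{Application to sparse computation of invariant measures}

Let $g=\sum_kg_k\circ\Pi_{I_k}$ with $g_k$ continuous. Let $p^*$ be the minimum of $\int g\,d\mu$ over the invariant measures on $X$. The sparse program of \cite{SK} minimizes $\sum_k\int g_k\,d\mu_k$ over compatible families of invariant measures. Call its value $p_2^*$.

Always $p_2^*\le p^*$, and equality holds under (C1). In general there is a gap. In example (\ref{eq:triangle}), the cost $g=-\sum_{i<j}(x_i-x_j)^2$ gives $p_2^*=-3$ and $p^*=-2$. Under the weaker conditions (C2) and (C3), ergodicity of a minimizer certifies that there is no gap.

\begin{proposition}
Assume the hypotheses of part 2 or part 3 of Theorem \ref{thm:suff}.
\begin{enumerate}
\item A family of invariant measures $(\mu_k)$ has an invariant extension if and only if it lies in the weak-$*$ closed convex hull of the compatible ergodic families.
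\item The value $p^*$ is the minimum of $\sum_k\int g_k\,d\mu_k$ over the compatible ergodic families. In particular, $p^*=p_2^*$ if and only if the sparse program has a minimizer all of whose components are ergodic.
\end{enumerate}
\end{proposition}

\begin{proof}
The map $\mu\mapsto(\mu|_{I_k})_k$ is affine and continuous on the compact convex set of invariant measures on $X$. By Theorem \ref{thm:suff}, it maps the extreme points onto the compatible ergodic families. Part 1 follows from the Krein-Milman theorem. Part 2 follows because $p^*$ is attained at an extreme point.
\end{proof}

Consider Example \ref{ex:pairs} with $m$ non-resonant planar sources and single nodes $B_{uv}$. The certificate then involves only subsystems of dimension five, whereas every acyclic cover has a member of dimension at least $2m$. Ergodicity is not a convex constraint, so the proposition does not by itself give an exact convex program.

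\section{Conclusion}

The covers on which invariant measures of subsystems can be glued are described by three conditions. General invariant measures require an acyclic cover. For ergodic measures, only the states on feedback loops count. For ergodic measures of generic vector fields on a cube, acyclicity on these states is needed only among the subsystems that meet a common cluster of wild loops. Each condition is necessary and sufficient, for every sparsity graph.

These results concern continuous time and subsystems given by coordinates. We have not treated general factor systems, or genericity among polynomial vector fields of fixed degree.

\end{document}
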